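\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\etal{\textit{et al.}}
\def\psrpt{\textsf{P-SRPT}}
\def\asrpt{\textsf{A-SRPT}}
\def\chaincut{\textsf{Chain-Cut}}
\def\OPT{\mathit{OPT}}
\def\Binter{B_{\texttt{inter}}}
\def\Bintra{B_{\texttt{intra}}}

\begin{document}
\title{Prediction-Assisted Online Scheduling in Large GPU Clusters: Placement-Independent Ratios and the Price of Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed deep learning jobs hold many GPUs without interruption, run at a speed that depends on their placement, and stop after a number of iterations that can only be predicted. For total completion time in this model, Luo, Liu, Lee and Shroff proved a competitive ratio of $O(\rho^2(1+\kappa\bar\epsilon)/(1-\delta))$. Here $\rho$ is the worst slowdown due to placement, $\kappa$ bounds the spread of GPU time per iteration, $\bar\epsilon$ is the average prediction error, and $\delta$ is the largest fraction of the cluster requested by one job. This paper proposes \psrpt{}, a deterministic polynomial-time algorithm that is given the ranges of job widths and iteration times. For every positive integer $K\le 1/(32\delta)$, it attains the ratio $O(K+\kappa^{\gamma_K}\bar\epsilon)$ with $\gamma_K=1/(2-2^{1-K})$, whatever the value of $\rho$. When $K\approx\log\log\kappa$ is allowed, this is $O(\log\log\kappa+\sqrt\kappa\,\bar\epsilon)$. In the allowed range of $K$, we prove that the trade-off is optimal up to constant factors among deterministic algorithms. A coefficient of order $\sqrt\kappa$ is unavoidable even with randomization. For $\rho=1$ and sufficiently small $\delta$, the optimal deterministic exponent of $\kappa$ is exactly $\gamma_K$ whenever the constant term of the ratio lies in $[K+0.8,K+1)$. For jobs of unrestricted width, we obtain the ratio $O(\rho+\kappa\bar\epsilon)$.
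\end{abstract}

\section{Introduction}
\label{sec::intro}

Large neural networks are trained on shared GPU clusters, and a single job often combines data, model and pipeline parallelism~\cite{pipedream}. Following Luo \etal~\cite{luo2025}, we speak of distributed deep learning with mixed parallelisms (DDLwMP). Stopping and moving a DDLwMP job is expensive, so it is natural to run each job without preemption. The scheduler then commits GPUs before it knows how long the job will last or which jobs will come next.

Luo \etal{} formulated this problem with predicted iteration counts and proposed the algorithm \asrpt{}. With a delay parameter $\tau\ge0$, its competitive ratio for total completion time is at most~\cite[Theorem~1]{luo2025}
\begin{equation}
\Big(2+\tau+\frac{\rho}{1-\delta}\Big)\rho+2\rho\Big(1+\tau+\frac{1+\rho}{1-\delta}\Big)\kappa\bar\epsilon .
\label{eqn:old}
\end{equation}
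Here $\rho$ is the largest slowdown that a bad placement can cause, and $\bar\epsilon$ is the average prediction error. Further, $\delta=g^{\max}/G$ and $\kappa=g^{\max}\alpha^{\max}/\alpha^{\min}$, where the cluster has $G$ GPUs, a job requests at most $g^{\max}$ of them, and an iteration takes between $\alpha^{\min}$ and $\alpha^{\max}$ time. To our knowledge, \eqref{eqn:old} is still the best guarantee for this model. Three difficulties account for its large factors:

\textit{1)}~A job that is spread over fragmented servers may be limited by the network. Its slowdown can be as large as the gap between intra-server and inter-server bandwidth, and \eqref{eqn:old} pays for it twice.

\textit{2)}~One mispredicted iteration of a wide, slow job can consume as much GPU time as $\kappa$ iterations of a small job. A few such jobs can block the cluster while the average error stays small.

\textit{3)}~A wide job may have to wait for narrow jobs to drain. This leaves GPUs idle and produces the factor $1/(1-\delta)$.

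To overcome these difficulties, we propose pooled shortest-remaining-processing-time-first (\psrpt{}) scheduling. It has two components: 1) a {\bf GPU mapping} algorithm with a constant approximation ratio; and 2) a {\bf pooled online scheduling} algorithm that separates jobs by the GPU time of one iteration. For a ratio $c+\lambda\bar\epsilon$, we call $c$ the \emph{consistency} and $\lambda$ the \emph{error coefficient}. For integers $K\ge1$, let
\[
\gamma_K=\frac1{2-2^{1-K}},\qquad \gamma_1,\gamma_2,\gamma_3,\ldots=1,\tfrac23,\tfrac47,\ldots\to\tfrac12 .
\]
Our results assume that the scheduler is given $g^{\max}$, $\alpha^{\min}$ and $\alpha^{\max}$. They are as follows.

\begin{list}{\labelitemi}{\leftmargin=1em \itemindent=-0.5em \itemsep=.2em}
\item We develop \chaincut{}, which finds in polynomial time a compact placement whose iteration time is at most twice the minimum (Lemma~\ref{lem:map}).

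\item If $32K\delta\le1$, \psrpt{} has ratio $32K+4+264\kappa^{\gamma_K}\bar\epsilon$ (Theorem~\ref{thm:main}). Thus $\rho$ disappears, and the exponent of $\kappa$ falls from $1$ towards $1/2$. A second mode of \psrpt{} improves \eqref{eqn:old} for all values of the parameters.

\item Every deterministic algorithm with $c<(1-\delta)(K+1)$ has an error coefficient of order at least $\kappa^{\gamma_K}$, and every randomized algorithm has $\lambda\ge\sqrt\kappa/18$ (Theorem~\ref{thm:lower}). If $\delta\log\log\kappa$ is below a small constant, we obtain the ratio $O(\log\log\kappa+\sqrt\kappa\,\bar\epsilon)$ and show that it is optimal in the sense of Corollary~\ref{cor:loglog}. For $\rho=1$ and small $\delta$, we find the exact deterministic exponent on the intervals $c\in[K+0.8,K+1)$ (Corollary~\ref{cor:exact}).

\item For all widths, a batched variant completes a guarantee of $O(\rho+\kappa\bar\epsilon)$, which becomes $O(1+\kappa\bar\epsilon)$ if $\delta\le1/2$ (Section~\ref{sec::discussion}).
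\end{list}

\section{Background and Related Work}
\label{sec::related}

\noindent{\bf 1) Placement of Pipelined Training Jobs:}
Under an asynchronous pipeline, the slowest stage determines the iteration time. Dynamic programming is widely used to divide a model into stages and assign devices to them~\cite{pipedream,tarnawski}. In~\cite{luo2025} the stages are given, and their replicas are mapped to servers by a greedy graph-cut heuristic for which no approximation ratio is proved. We treat the same mapping problem.

\noindent{\bf 2) Online Scheduling with Known Durations:}
Ordering jobs by their completion times in a preemptive single-machine relaxation goes back to Phillips \etal~\cite{psw} and Chekuri \etal~\cite{cmns}. \asrpt{} applies this idea to predicted GPU time, and we reuse that construction inside each pool. For jobs that need one machine each, Sitters~\cite{sitters} obtained a ratio that tends to $1.791$ as the number of machines grows. The sharper parts of Lemmas~\ref{lem:virtual} and~\ref{lem:wait} adapt his approach, and our constant $c_1$ is his. For jobs with larger resource demands, constant ratios follow from geometrically growing batches~\cite{hssw,cpsssw}; a recent example is the ratio $8R(1+\varepsilon)$ for $R$ resource types of Fan and Liang~\cite{fanliang}. These works have neither prediction errors nor placement-dependent speeds.

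\noindent{\bf 3) Scheduling with Predictions:}
Most results on total completion time with predictions use preemption to recover from errors~\cite{purohit,bampis,lindermayr}. Blue \etal~\cite{blue} limit the number of preemptions. Chen and Tan~\cite{chentan} study makespan, including the non-preemptive case, and Ayalon and Cohen~\cite{ayalon} analyze Smith's rule on predicted lengths. Benomar and Perchet~\cite{benomar} study trade-offs between consistency and sensitivity to error for line search, one-max search and ski rental.

Two of our ingredients have precedents in other areas. Dedicating servers to size classes is the idea of size-interval task assignment~\cite{sita}, although our classes depend on the cost of one iteration and not on total size. The recurrence behind $\gamma_K$ is the one used for the grids of batched bandit algorithms~\cite{bandits}.

\section{System Model}
\label{sec::sys}

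We use the model of~\cite{luo2025}. There are $M$ servers with $g$ GPUs each, and $G=Mg$. The bandwidths inside and between servers satisfy $\Bintra\ge\Binter$. Start times are real numbers; the analysis in~\cite{luo2025} likewise does not round them to time slots. We write $[X]=\{1,\ldots,X\}$.

\subsection{Workload Scheduling}

Job $i\in[I]$ is submitted at time $r_i\ge0$ and runs for an integer number $n_i\ge1$ of iterations. It has $S_i$ stages. Stage $s$ has $k_{i,s}$ replicas, each of which needs one GPU, so the \emph{width} of the job is $g_i=\sum_sk_{i,s}$. The scheduler chooses a start time $t_i\ge r_i$ and a placement, which puts $x^m_{i,s}$ replicas of stage $s$ on server $m$. The placement determines an iteration time $\alpha_i$. The job keeps its GPUs during $[t_i,C_i)$, where $C_i=t_i+n_i\alpha_i$. No server may run more than $g$ replicas at once.

\subsection{Per-Iteration Training Time}

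We omit the job index. Stage $s$ has computation time $p^f_s+p^b_s$, input and output data sizes $d^{in}_s$ and $d^{out}_s$, and parameter size $h_s$. On a server with $x^m_s>0$, it takes time
\begin{multline}
\beta^m_s=p^f_s+p^b_s+R_s(x^m_s)\\
+2d^{in}_s\psi\Big(\frac{x^m_{s-1}}{k_{s-1}}\Big)+2d^{out}_s\psi\Big(\frac{x^m_{s+1}}{k_{s+1}}\Big),
\label{eqn:stage}
\end{multline}
where terms for nonexistent stages are dropped and
\begin{align*}
\psi(y)&=(1-y)g/\Binter+y/\Bintra,\\
R_s(x)&=\frac{2(k_s-1)h_s}{k_s}\cdot
\begin{cases}g/(x\Binter),&x<k_s,\\ 1/\Bintra,&x=k_s.\end{cases}
\end{align*}
The iteration time is the largest of these values. The function $\psi$ is affine and positive, and $\beta^m_s$ is nonincreasing in each of $x^m_{s-1}$, $x^m_s$ and $x^m_{s+1}$. We refer to the latter property as \emph{monotonicity}.

Let $\alpha_i^{\min}$ be the least iteration time of job $i$ in the cluster. Let $\alpha_i^{\max}$ be its iteration time when each replica has a server to itself, which by monotonicity bounds every placement. Put $\rho=\max_i\alpha_i^{\max}/\alpha_i^{\min}$.

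\subsection{The Online Scheduling Problem}

At time $r_i$ the scheduler learns the configuration of job $i$ and a prediction $\tilde n_i\ge0$. It learns $n_i$ only at completion. It knows nothing about future jobs, including their number, except that
\begin{equation}
g_i\le g^{\max}\le G,\quad 0<\alpha^{\min}\le\alpha_i^{\min}\le\alpha_i^{\max}\le\alpha^{\max}.
\label{eqn:range}
\end{equation}
We set $\delta=g^{\max}/G$, $\bar\rho=\alpha^{\max}/\alpha^{\min}$ and $\kappa=g^{\max}\bar\rho$. The prediction errors are $\epsilon_i=|n_i-\tilde n_i|$, $\epsilon=\sum_i\epsilon_i$ and $\bar\epsilon=\epsilon/I$.

The cost of an algorithm is $\Gamma=\sum_iC_i$. Let $\OPT=\sum_iC_i^*$ be the cost of an optimal offline schedule. An algorithm is \emph{$(c,\lambda)$-competitive} if $\Gamma\le(c+\lambda\bar\epsilon)\OPT$ on every instance satisfying~\eqref{eqn:range}. For a randomized algorithm, $\Gamma$ is the expected cost on a fixed instance.

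\section{Prediction-Assisted Online Job Scheduling Algorithm}
\label{sec::schedule}

\subsection{Basic Idea}

Measure GPU time in units of $\alpha^{\min}$. Suppose that a set $J$ of jobs, each using between $\theta'$ and $\theta$ units per iteration, has its own pool of GPUs. If the pool is a constant fraction of the cluster, prediction errors add a cost of order $|J|\theta\epsilon/G$. The optimum is of order at least $I^2/G$, and also at least $\theta'|J|^2/G$. Hence it is of order at least the geometric mean $\sqrt{\theta'}\,I|J|/G$, and the error coefficient is about $\theta/\sqrt{\theta'}$. Equalizing this quantity over $K$ classes gives the thresholds
\begin{equation}
\vartheta_\ell=\kappa^{\gamma_K(2-2^{1-\ell})},\qquad \ell=0,\ldots,K.
\label{eqn:grid}
\end{equation}
They satisfy $\vartheta_0=1$, $\vartheta_K=\kappa$ and $\vartheta_\ell=\kappa^{\gamma_K}\sqrt{\vartheta_{\ell-1}}$. Dividing the cluster costs a factor of order $K$ in consistency.

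To remove $\rho$, we fix a good placement for each job in advance and start the job only in that placement. The placement uses few servers, so waiting for it wastes only a constant fraction of a pool.

\subsection{The \chaincut{} GPU Mapping Algorithm}

If $g_i\le g$, \chaincut{} puts the whole job on one server. Otherwise it searches a restricted family of placements. The replicas of one stage on one server form a \emph{piece}. Two pieces of consecutive stages are \emph{linked} if they share a server. In a \emph{chain placement}, any two consecutive stages have at most one link, and each server hosts one connected group of linked pieces. The number of servers is not limited at this point.

\chaincut{} finds a fastest chain placement by dynamic programming. Then, while two servers together host at most $g$ replicas, it merges them.

\begin{lemma}
\label{lem:map}
In time polynomial in $g_i$, \chaincut{} returns a placement on $m_i$ servers with iteration time at most $2\alpha_i^{\min}$. If $g_i\le g$, then $m_i=1$. If $g_i>g/2$, then $m_ig<2g_i$.
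\end{lemma}
See Appendix~\ref{app:map} for the proof.

\subsection{The \psrpt{} Online Job Scheduling Algorithm}

\textbf{1) Pooled Shortest-Remaining-Processing-Time-First:}
\psrpt{} has a parameter $K$ and two modes. Each mode specifies an upper bound $a_i$ on the iteration time of job $i$, thresholds $\theta_0\le\cdots\le\theta_K$, disjoint pools of GPUs, and a rule for when a job \emph{fits} in its pool. Put $u_i=g_ia_i/\alpha^{\min}\in[1,\kappa]$. The \emph{class} of job $i$ is the least $\ell\in[K]$ with $u_i\le\theta_\ell$.

The \emph{compact mode} requires $32K\delta\le1$. Here $a_i$ is the iteration time of the \chaincut{} placement, and
\[
\theta_\ell=4^{\ell-K}\vartheta_\ell,\qquad f_\ell=\tfrac14\max\{1/K,\,2^{\ell-K-1}\}.
\]
Number the GPUs server by server. Class $\ell$ receives two pools, each of $\lfloor f_\ell G\rfloor$ consecutive GPUs, which is possible because $2\sum_\ell f_\ell<1$. One pool serves the \emph{small} jobs, those with $g_i\le g/2$. A small job fits if some server has $g_i$ free GPUs of the pool. The other pool serves the remaining, \emph{large} jobs. A large job fits if $m_i$ servers lying wholly in the pool are empty, and it holds them exclusively while it runs.

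The \emph{flexible mode} requires $K\delta\le1$. Here $a_i=\alpha_i^{\max}$ and $\theta_\ell=\vartheta_\ell$, and each class receives one pool of $\lfloor G/K\rfloor$ GPUs. A job fits if its pool has $g_i$ free GPUs, and it may be mapped to them by any rule.

Each pool has a virtual single machine and a first-in-first-out queue, which operate as in Algorithm~\ref{alg:main}. The number of arithmetic operations is polynomial in $I$ and $G$. For $K=1$, the flexible mode is essentially \asrpt{} with $\tau=0$ and with $\alpha_i^{\max}$ used in the virtual lengths.

\begin{algorithm}[t]
\DontPrintSemicolon
\footnotesize
\KwIn{the mode, $K$, $g^{\max}$, $\alpha^{\min}$, $\alpha^{\max}$}
\KwOut{start times and placements}
Run SRPT on the virtual machine of each pool\;
\If{job $i$ is submitted}{
 Compute $a_i$, the class of $i$, and the pool of $i$\;
 Release a job of length $\tilde v_i=g_i\tilde n_ia_i/G$ on that pool's virtual machine\;
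}
\If{job $i$ finishes on its virtual machine}{
 Append $i$ to the queue of its pool\;
}
\While{the head of some queue fits in its pool}{
 Remove that job from the queue and start it\;
}
\caption{\psrpt{}, executed at every event.}
\label{alg:main}
\end{algorithm}

\smallskip
\textbf{2) Theoretical Performance Analysis:}
A GPU is \emph{busy} if it runs a replica. A pool has \emph{fill level} $\mu>0$ if at least $\mu G$ of its GPUs are busy whenever its queue is nonempty.

\begin{lemma}
\label{lem:fill}
In the compact mode, each pool of class $\ell$ has fill level $f_\ell/4$. In the flexible mode, each pool has fill level
$\mu_K=(\lfloor G/K\rfloor-g^{\max}+1)/G>1/K-\delta$.
\end{lemma}
See Appendix~\ref{app:fill} for the proof.

Let $\sigma=\max_ia_i/\alpha_i^{\min}$. Thus $\sigma\le2$ in the compact mode, and $\sigma=\rho$ in the flexible mode. Put $p_i=n_ia_i$ and $v_i=g_ip_i/G$. For a job set $J$, define
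\begin{align*}
P&=\sum_{i\in J}p_i,& Q&=\sigma\sum_{i\in J}C_i^*,\\
E^+&=\sum_{i\in J}(\tilde v_i-v_i)^+,& E^-&=\sum_{i\in J}(v_i-\tilde v_i)^+,
\end{align*}
and $E=E^++E^-$. Note that $P\le Q$. Let $Z$ and $\tilde Z$ be the total completion times of $J$ under single-machine SRPT with release times $r_i$ and lengths $v_i$ and $\tilde v_i$, respectively.

\begin{lemma}
\label{lem:virtual}
For every job set $J$:
\emph{(a)} $Z\le Q$;
\emph{(b)} $Z+P/2\le(1+3\sqrt\delta)Q$;
\emph{(c)} $\tilde Z\le Z+|J|E^+$.
\end{lemma}
See Appendix~\ref{app:virtual} for the proof.

Let $F_i$ be the time at which job $i$ joins its queue, and let $\phi(\mu)=1/(1-e^{-\mu})$. Since $1-e^{-x}$ is concave,
\begin{equation}
\phi(y\mu)\le\phi(\mu)/y\qquad(0<y\le1).
\label{eqn:concave}
\end{equation}

\begin{lemma}
\label{lem:wait}
Let $J$ be the job set of a pool with fill level $\mu$, and let $i\in J$.
\emph{(a)} We have $t_i\le F_i+(F_i+E^-)/\mu$.
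\emph{(b)} If $\eta=\sqrt{\delta/\mu}<1$, then
\[
t_i\le\frac{\phi(\mu)}{1-\eta}\big((1+\eta)F_i+E^-\big).
\]
\end{lemma}
See Appendix~\ref{app:wait} for the proof.

\begin{lemma}
\label{lem:error}
Let $J$ be the job set of a pool of class $\ell$, and let $\epsilon_J=\sum_{i\in J}\epsilon_i$. Then
\[
|J|E\le2\sigma\frac{\theta_\ell}{\sqrt{\theta_{\ell-1}}}\cdot\frac{\epsilon_J}{I}\,\OPT .
\]
\end{lemma}
See Appendix~\ref{app:error} for the proof.

Define $c_K=\max\{\phi(1/K),\,1+\phi(1/K)/2\}$. The first values are $c_1\approx1.791$, $c_2\approx2.541$ and $c_3\approx3.528$. The inequality $\phi(x)\le1/x+1/2+x/12$ gives $c_K<K+0.8$ for every $K$.

\begin{theorem}[Total completion time of \psrpt{}]
\label{thm:main}
Let $K$ be a positive integer.

\emph{(a)} If $32K\delta\le1$, the compact mode satisfies
\[
\Gamma/\OPT\le32K+4+264\,\kappa^{\gamma_K}\bar\epsilon .
\]

\emph{(b)} If $K\delta\le1$, the flexible mode satisfies
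\[
\Gamma/\OPT\le\rho\Big(2+\frac1{\mu_K}\Big)+2\rho\Big(1+\frac1{\mu_K}\Big)\kappa^{\gamma_K}\bar\epsilon .
\]

\emph{(c)} If $K\delta\le1/4$, the flexible mode also satisfies
\[
\Gamma/\OPT\le\big(1+O(\sqrt{K\delta})\big)\rho\,c_K\big(1+2\kappa^{\gamma_K}\bar\epsilon\big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Consider a pool with job set $J$ and fill level $\mu$. We have $C_i\le t_i+p_i$ and $\sum_{i\in J}F_i=\tilde Z$. Lemma~\ref{lem:wait}(a) and Lemma~\ref{lem:virtual}(a),(c) give
\[
\sum_{i\in J}C_i\le(2+1/\mu)Q+(1+1/\mu)|J|E .
\]
Over all pools, the values $Q$ sum to $\sigma\OPT$ and the values $\epsilon_J/I$ sum to $\bar\epsilon$. By Lemma~\ref{lem:error},
\begin{equation}
\frac{\Gamma}{\OPT}\le\sigma\max\Big(2+\frac1\mu\Big)+2\sigma\bar\epsilon\max\frac{(1+1/\mu)\theta_\ell}{\sqrt{\theta_{\ell-1}}},
\label{eqn:master}
\end{equation}
with both maxima taken over the pools.

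In the compact mode, $\sigma\le2$ and $1/\mu=16\min\{K,2^{K+1-\ell}\}$. Hence $2+1/\mu\le2+16K$ and $1+1/\mu\le33\cdot2^{K-\ell}$. Also $\theta_\ell/\sqrt{\theta_{\ell-1}}=2^{\ell-K+1}\kappa^{\gamma_K}$. Substitution in~\eqref{eqn:master} proves (a). In the flexible mode, $\sigma=\rho$ and $\theta_\ell/\sqrt{\theta_{\ell-1}}=\kappa^{\gamma_K}$, which proves (b).

For (c), use the fill level $\mu=1/K-\delta$ and write $\phi=\phi(\mu)$. Then $\eta^2=K\delta/(1-K\delta)\le1/3$. Lemma~\ref{lem:wait}(b) and Lemma~\ref{lem:virtual}(c) give
\[
\sum_{i\in J}C_i\le\frac{1+\eta}{1-\eta}\big(\phi Z+P+\phi|J|E\big).
\]
By Lemma~\ref{lem:virtual}(b) and $P\le Q$,
\begin{align*}
\phi Z+P&\le\phi(1+3\sqrt\delta)Q+(1-\phi/2)P\\
&\le(1+3\sqrt\delta)\max\{\phi,1+\phi/2\}\,Q .
\end{align*}
By~\eqref{eqn:concave}, this maximum is at most $c_K/(1-K\delta)$. Summing over the pools and applying Lemma~\ref{lem:error} proves (c), with the leading factor $(1+\eta)(1+3\sqrt\delta)/((1-\eta)(1-K\delta))$.
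\end{proof}

Since $1/\mu_1<1/(1-\delta)$, part (b) with $K=1$ is smaller than~\eqref{eqn:old} for all values of the parameters. For $\rho=1$, $\tau=0$, exact predictions and $\delta\to0$, part (c) with $K=1$ replaces the value $3$ of~\eqref{eqn:old} by $1.791$.

\section{Performance Limits}
\label{sec::lower}

We now show that the exponents in Theorem~\ref{thm:main} are forced by the problem. The lower bounds hold regardless of running time, and they use only jobs without communication, for which $\rho=1$.

\begin{theorem}[Lower bounds on the error coefficient]
\label{thm:lower}
Fix the cluster and the bounds in~\eqref{eqn:range}. Consider an algorithm that is $(c,\lambda)$-competitive on the instances with $\rho=1$, and let $K$ be a positive integer.

\emph{(a)} Even if the algorithm is randomized, $\lambda\ge\sqrt\kappa/18$.

\emph{(b)} If it is deterministic and $c<(1-\delta)(K+1)$, then
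\[
\lambda\ge\frac1{18}\Big(1-\delta-\frac c{K+1}\Big)^2\kappa^{\gamma_K}.
\]

\emph{(c)} If it is deterministic, $G=Kg^{\max}$ and $\kappa^{\gamma_K}\ge g^{\max}$, then $\lambda\ge\kappa^{\gamma_K}/2$, however large $c$ is.
\end{theorem}
See Appendix~\ref{app:lower} for the proof. The idea of (b) is that consistency forces the algorithm to give more than a $1/(K+1)$ share of the cluster to each new class of jobs. The adversary then prolongs the running jobs and moves to a cheaper class. Part (c) shows that Theorem~\ref{thm:main} needs some upper limit on $K\delta$.

\begin{corollary}
\label{cor:universal}
Suppose that some deterministic algorithm is $(c,\lambda)$-competitive. Let $K=\lceil4c\rceil$, and assume $32K\delta\le1$. Then the compact mode of \psrpt{} is $(O(c),O(\lambda))$-competitive, with absolute implied constants.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower}(b) gives $\lambda\ge\kappa^{\gamma_K}/288$. Since $c\ge1$, Theorem~\ref{thm:main}(a) completes the proof.
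\end{proof}

\begin{corollary}
\label{cor:loglog}
Let $\kappa\ge4$ and $K=\lceil\log_2\log_2\kappa\rceil$, and assume $32K\delta\le1$. The compact mode has ratio at most $32K+4+528\sqrt\kappa\,\bar\epsilon$. No algorithm has $\lambda<\sqrt\kappa/18$. A deterministic algorithm with $\lambda\le A\sqrt\kappa$, where $A\ge1$, has
\[
c\ge\tfrac14\big(\log_2\log_2\kappa-\log_2\log_2(288A)-2\big).
\]
\end{corollary}
\begin{proof}
For every $j\ge1$ we have $2^{-j-1}<\gamma_j-\frac12\le2^{-j}$. Thus $\kappa^{\gamma_K}\le2\sqrt\kappa$, and Theorem~\ref{thm:main}(a) gives the first claim. The second is Theorem~\ref{thm:lower}(a). For the third, Theorem~\ref{thm:lower}(b) with parameter $j=\lceil4c\rceil$ gives $288A\ge\kappa^{2^{-j-1}}$. Take logarithms twice and use $j+1\le4c+2$.
\end{proof}

\begin{corollary}
\label{cor:exact}
Restrict attention to instances with $\rho=1$, and fix $c\in(c_K,K+1)$. There is $\delta_0>0$, depending only on $c$, such that for $\delta\le\delta_0$ the least error coefficient of a deterministic algorithm with consistency $c$ is $\Theta(\kappa^{\gamma_K})$. The implied constants depend only on $c$.
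\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:lower}(b).
\end{proof}

For example, in this setting consistency $1.9$ forces an error coefficient linear in $\kappa$. The optimal coefficient is $\Theta(\kappa^{2/3})$ at consistency $2.6$ and $\Theta(\kappa^{4/7})$ at consistency $3.6$.

\section{Discussions}
\label{sec::discussion}

The compact mode needs $\delta\le1/32$, and the bound for the flexible mode deteriorates as $\delta\to1$. We now treat the remaining widths and note what is left open.

\smallskip
\noindent$\triangleright$ \textbf{Wide jobs.}
The geometric batches of~\cite{hssw,cpsssw} can be combined with \chaincut{}.

\begin{proposition}
\label{prop:wide}
For every $\delta\le1$, there is a deterministic polynomial-time algorithm with ratio at most $28\sigma+66\kappa\bar\epsilon/\delta$. Here $\sigma\le\rho$ always, and $\sigma\le2$ if $\delta\le1/2$.
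\end{proposition}
See Appendix~\ref{app:wide} for the proof. Use this algorithm when $\delta>1/32$, and the compact mode with $K=1$ otherwise. The ratio is then $O(\rho+\kappa\bar\epsilon)$ for all widths, and $O(1+\kappa\bar\epsilon)$ if $\delta\le1/2$. By Theorem~\ref{thm:lower}(c), the coefficient $\kappa$ has the optimal deterministic order at $\delta=1$.

\smallskip
\noindent$\triangleright$ \textbf{Necessity of $\rho$ for full-width jobs.}
If $\delta=1$ and $g$ is part of the input, a polynomial-time algorithm with ratio below $\rho/2$ would solve the strongly NP-complete problem \textsc{3-Partition}~\cite{gj}. Given $3M$ integers with sum $Mg$, create one job with $G$ unreplicated stages of unit computation time. Divide the stages into consecutive segments whose lengths are these integers. Consecutive stages exchange data of size $d$ inside a segment, and none between segments. A placement that splits a segment has iteration time at least $1+2d\psi(0)\ge\alpha_1^{\max}/2=\rho\alpha_1^{\min}/2$. So on a yes-instance the algorithm must split no segment, and its placement is a solution. On such instances $\rho$ can be made arbitrarily large by increasing $d$ and $\Bintra$.

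\smallskip
\noindent$\triangleright$ \textbf{Open questions.}
We do not know whether randomization can attain $O(1+\sqrt\kappa\,\bar\epsilon)$. For $K\ge2$ and $c\in[K,c_K]$, our bounds in the setting of Corollary~\ref{cor:exact} place the optimal exponent only between $\gamma_K$ and $\gamma_{K-1}$. We also have not determined the trade-off for all widths when $K\delta$ is large. Finally, our results are worst-case bounds, and we have not evaluated \psrpt{} on traces.

\section{Conclusion}
\label{sec::conclusion}

We studied non-preemptive online scheduling of DDLwMP jobs with predicted iteration counts. When no job requests more than a $1/(32K)$ fraction of the cluster, compact placements and $K$ job classes give the ratio $O(K+\kappa^{\gamma_K}\bar\epsilon)$, independently of the slowdown that a bad placement could cause. In this range, no deterministic algorithm improves the trade-off by more than constant factors.

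\appendices

\section{Proof of Lemma~\ref{lem:map}}
\label{app:map}
\begin{proof}
If $g_i\le g$, one server is optimal by monotonicity and all claims hold. Assume $g_i>g$.

\noindent\textbf{Step 1: A good chain placement exists.}
Take a placement with iteration time $\alpha_i^{\min}$. Call a stage \emph{whole} if it has one piece, and \emph{split} otherwise. Delete every link between two split stages, and move each connected group of the remaining links to its own server. Every remaining link involves a whole stage, so the result is a chain placement. The time of a whole stage is unchanged, because it keeps its links.

Let stage $s$ be split. In the original placement, let server $m$ host a smallest piece of $s$, of size $y$, and let $m'$ host another piece. The fractions $y_1,y_2$ of a neighboring stage on these two servers have sum at most $1$. Since $\psi$ is affine, positive and nonincreasing,
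\[
\psi(y_1)+\psi(y_2)\ge\psi(0)+\psi(1)\ge\psi(0).
\]
Adding~\eqref{eqn:stage} for $m$ and $m'$ gives
\[
2\alpha_i^{\min}\ge p^f_s+p^b_s+R_s(y)+2(d^{in}_s+d^{out}_s)\psi(0).
\]
By monotonicity, the right side bounds the time of every piece of $s$ in the new placement.

\noindent\textbf{Step 2: Finding a fastest chain placement.}
Describe the boundary between stages $s$ and $s+1$ by a state $(y,y',q)$. Here $y$ and $y'$ are the sizes of the linked pieces of $s$ and $s+1$, and $q$ counts the replicas of stages $1,\ldots,s$ on their server. We require $1\le y\le q$, $y'\ge1$ and $q+y'\le g$. The additional state $(0,0,0)$ means that there is no link, and it is the only state at the two ends of the pipeline.

Stage $s$ leads from $(y_0,y_0',q_0)$ to $(y_1,y_1',q_1)$ in one of two ways:
\begin{enumerate}
\item One piece is in both links. Then $y_0'=y_1>0$ and $q_1=q_0+y_1$, and $z=k_s-y_1$ replicas remain.
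\item No piece is in both links. Then $q_1=y_1$, and $z=k_s-y_0'-y_1$ replicas remain.
\end{enumerate}
We require $z\ge0$. The remaining replicas are unlinked, so the time of each of their pieces depends only on its size. Dividing them as evenly as possible into $\lceil z/g\rceil$ pieces maximizes the smallest piece and is therefore optimal. A transition thus determines the time of stage $s$, which we take as its weight.

Each path through the layers describes a chain placement, and each chain placement is matched by a path that is no slower. A path of least maximum weight can be found with $O(S_ig^6)$ operations. This is polynomial in $g_i$, since $g<g_i$ and $S_i\le g_i$.

\noindent\textbf{Step 3: Merging.}
By monotonicity, merging servers does not increase the iteration time. At the end, $m_i\ge2$ and any two servers together host more than $g$ replicas. Averaging over all pairs gives $2g_i/m_i>g$.
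\end{proof}

\section{Proof of Lemma~\ref{lem:fill}}
\label{app:fill}
\begin{proof}
Suppose that the head $i$ of a queue does not fit. In the flexible mode, at most $g^{\max}-1$ GPUs of the pool are free, which gives the claim.

In the compact mode, let $L=\lfloor f_\ell G\rfloor$. At most two servers lie partly in the pool. If $i$ is small, every server has at most $g_i-1$ free GPUs of the pool. So servers lying wholly in the pool are more than half busy, and at most $L/2+2(g^{\max}-1)$ GPUs of the pool are free.

If $i$ is large, the servers lying wholly in the pool contain at least $L-2(g-1)$ GPUs, and at most $m_i-1$ of these servers are empty. The servers held by running jobs therefore contain at least $L+2-g-m_ig>L+2-4g^{\max}$ GPUs, by Lemma~\ref{lem:map}. By the same lemma, each running job keeps more than half of its held GPUs busy.

In both cases, the number of busy GPUs is at least
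\[
L/2+1-2g^{\max}\ge(f_\ell/2-2\delta)G\ge f_\ell G/4,
\]
because $f_\ell\ge1/(4K)\ge8\delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:virtual}}
\label{app:virtual}
\begin{proof}
We use the fact that SRPT minimizes total completion time among preemptive single-machine schedules with release times~\cite{schrage}. This remains true if jobs may share the machine at rates that sum to at most $1$, since giving priority in order of completion removes the sharing and delays no job.

For $\omega\ge1$, stretch time in the optimal cluster schedule by the factor $\omega\sigma$. Job $i$ then occupies an interval of length at least $\omega p_i$ that starts no earlier than $\omega r_i$. Process it on a single machine, at rate $g_i/G$, during the last $p_i$ time units of this interval. Call this schedule $\mathcal S_\omega$. It is feasible for the lengths $v_i$. Job $i$ starts no earlier than $\omega r_i+(\omega-1)p_i$ and ends at $\omega\sigma C_i^*$.

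\noindent\textbf{Part (a).} The schedule $\mathcal S_1$ has cost $Q$.

\noindent\textbf{Part (b).} Put $\zeta=\sqrt\delta$, $\omega=1+\zeta+\delta$ and $r_i'=\max\{r_i,v_i/\zeta\}$. Since $v_i\le\delta p_i$, the schedule $\mathcal S_\omega$ starts job $i$ no earlier than $(1+\zeta)r_i'$.

Index the jobs of $J$ so that $v_1\le v_2\le\cdots$. Let $\mathcal N$ be the non-preemptive schedule that, whenever the machine is free, starts the unprocessed job of least index whose time $r_i'$ has been reached. We claim that for every prefix $\mathcal H$ of the jobs and every time $t$, the schedule $\mathcal N$ has done at least as much work on $\mathcal H$ by time $t$ as $\mathcal S_\omega$.

Let $x\le t$ be least such that $\mathcal N$ works on $\mathcal H$ throughout $[x,t)$. The claim is clear if $x=0$. If $\mathcal N$ is idle just before $x$, it has finished all jobs with $r_i'<x$. Otherwise it is running a job $j\notin\mathcal H$ that started at some time $y\ge v_j/\zeta$. Then $x\le(1+\zeta)y$, and all jobs of $\mathcal H$ with $r_i'\le y$ were finished by time $y$. In both cases, $\mathcal N$ has finished by time $x$ every job of $\mathcal H$ that $\mathcal S_\omega$ starts before $x$. During $[x,t)$ it works on $\mathcal H$ at full rate. The claim follows.

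Let $W_i(t)$ be the work of job $i$ not yet done at time $t$. The mean busy time of job $i$, as in~\cite{goemans}, is $\int_0^\infty W_i(t)\,dt/v_i$. For a job processed at a constant rate in one interval, it is the midpoint of that interval. With the convention $1/v_{|J|+1}=0$,
\[
\sum_i\frac{W_i(t)}{v_i}=\sum_j\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big)\sum_{i\le j}W_i(t).
\]
The coefficients are nonnegative. By the claim, the total mean busy time of $\mathcal N$ is at most that of $\mathcal S_\omega$, which is $\omega Q-P/2$. Therefore
\[
Z\le\omega Q-\frac P2+\frac12\sum_{i\in J}v_i\le\Big(\omega+\frac\delta2\Big)Q-\frac P2,
\]
and $\omega+\delta/2\le1+3\sqrt\delta$.

\noindent\textbf{Part (c).} Start from the SRPT schedule for the lengths $v_i$. Where $\tilde v_i>v_i$, insert the extra work at the completion of job $i$ and postpone everything after it. Where $\tilde v_i<v_i$, leave the surplus time idle. The result is feasible for the lengths $\tilde v_i$, and no job is delayed by more than $E^+$.
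\end{proof}

\section{Proof of Lemma~\ref{lem:wait}}
\label{app:wait}
\begin{proof}
Write $F=F_i$. Before time $t_i$, the pool runs only jobs that are ahead of $i$ in the queue order. These jobs finish on the virtual machine by time $F$, so their lengths $\tilde v_j$ sum to at most $F$. Job $j$ uses at most $Gv_j$ GPU time. Hence together they use at most $G(F+E^-)$.

\noindent\textbf{Part (a).} The queue is nonempty throughout $[F,t_i)$. Thus $\mu(t_i-F)\le F+E^-$.

\noindent\textbf{Part (b).} Let $\mathcal B$ consist of the jobs ahead of $i$ with $\tilde v_j\le\eta F$. At most $1/\eta$ other jobs are ahead of $i$, and they occupy at most $\delta G/\eta=\eta\mu G$ GPUs. Let $b(t)G$ be the number of GPUs running jobs of $\mathcal B$ at time $t$. Whenever $t<t_i$ and the queue is nonempty,
\[
b(t)\ge\mu':=(1-\eta)\mu .
\]
Put $D=(1+\eta)F+E^-$. We first show that
\begin{equation}
\sum_{j\in\mathcal B:\,F_j>t}v_j\le D-t\qquad(0\le t\le F).
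\label{eqn:late}
\end{equation}
The virtual machine does at most $F-t$ work on these jobs after time $t$. Let $j_1,\ldots,j_h$ be those among them that it has already served by time $t$, in order of first service. When $j_{l+1}$ was first served, the remaining length of $j_l$ was at least $\tilde v_{j_{l+1}}$. SRPT does not return to $j_l$ until $j_{l+1}$ finishes, which happens after $t$. So the work done on $j_l$ by time $t$ is at most $\tilde v_{j_l}-\tilde v_{j_{l+1}}$ for $l<h$, and at most $\tilde v_{j_h}$ for $l=h$. These bounds sum to $\tilde v_{j_1}\le\eta F$. Adding $E^-$ proves~\eqref{eqn:late}.

We may assume $t_i>D$. For $0\le t\le F$, define
\[
y(t)=\frac1{t_i-t}\int_t^{t_i}b(x)\,dx .
\]
Then $y(0)\le D/t_i$ and $y(F)\ge\mu'$. The function $y$ is Lipschitz, and $y'=(y-b)/(t_i-t)$ except at finitely many points.

Consider a time $t$ with $y(t)<\mu'$. If the queue is nonempty, then $y'(t)<0$. If it is empty, every job with $F_j\le t$ has started. Those in $\mathcal B$ contribute at most $(t_i-t)b(t)$ to the integral, and by~\eqref{eqn:late} the other jobs of $\mathcal B$ contribute at most $D-t$. In either case, $y'(t)\le(D-t)/(t_i-t)^2$.

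This bound therefore holds almost everywhere on $[0,F]$ for the derivative of $\min\{y,\mu'\}$. Integrating gives
\[
\mu'\le\frac D{t_i}+\int_0^D\frac{D-t}{(t_i-t)^2}\,dt=\ln\frac{t_i}{t_i-D}.
\]
Thus $t_i\le\phi(\mu')D$, and~\eqref{eqn:concave} completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:error}}
\label{app:error}
\begin{proof}
Let $\nu=\alpha^{\min}/G$, so that $v_i=\nu u_in_i$ and $\tilde v_i=\nu u_i\tilde n_i$. Every $i\in J$ has $\theta_{\ell-1}\le u_i\le\theta_\ell$; for $\ell=1$ this uses $\theta_0\le1$. Hence $E\le\nu\theta_\ell\epsilon_J$.

On one machine, $N$ jobs of length at least $v$ have total completion time at least $vN^2/2$. Applying Lemma~\ref{lem:virtual}(a) to $[I]$ and to $J$ gives
\[
\sigma\OPT\ge\nu I^2/2,\qquad\sigma\OPT\ge\nu\theta_{\ell-1}|J|^2/2 .
\]
The geometric mean of these inequalities is $\sigma\OPT\ge\nu\sqrt{\theta_{\ell-1}}\,I|J|/2$. Combine this with the bound on $E$.
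\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
Scale time so that $\alpha^{\min}=1$. Every job has one stage and no communication, and every prediction is $1$. A \emph{filler} has width $1$, iteration time $1$ and one iteration. Terms $O(N)$ below may depend on everything fixed before $N$ is chosen.

\noindent\textbf{Part (a).}
Let $W=\lfloor G/g^{\max}\rfloor$, and fix a positive integer $x$. At time $0$, release $\lceil N\sqrt\kappa\rceil$ fillers and $2N$ \emph{main} jobs of width $g^{\max}$ and iteration time $\bar\rho$. A uniformly random set of $2W$ main jobs is \emph{long}, with $1+xN$ iterations each. The others have one iteration. Then $\bar\epsilon\le2Wx/\sqrt\kappa$.

An offline schedule runs the fillers, then the short main jobs $W$ at a time, and then the long jobs. Since $\sqrt\kappa/G\le\kappa/G\le\bar\rho/W$,
\begin{align*}
\OPT&\le\frac{N^2\kappa}{2G}+\frac{2N^2\sqrt\kappa}G+\frac{2N^2\bar\rho}W+O(N)\\
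&\le\frac{9N^2\bar\rho}{2W}+O(N).
\end{align*}

Fix the algorithm's random bits. It has no information that distinguishes the main jobs it has not started. The positions of the long jobs in its starting order therefore form a uniformly random subset of $[2N]$. By symmetry, with probability at least $1/2$, at least $W$ of them are among the first $N$ positions. At most $W$ main jobs can run together, so in this event the last $N$ main jobs start after time $xN\bar\rho$. The expected cost is thus at least $xN^2\bar\rho/2$.

Letting $N\to\infty$ gives $xW/9\le c+2\lambda Wx/\sqrt\kappa$. Letting $x\to\infty$ proves (a).

\noindent\textbf{The adversary for parts (b) and (c).}
For $\ell=0,\ldots,K$, a job of \emph{type} $\ell$ has width $w_\ell=\min\{g^{\max},\lfloor\vartheta_\ell\rfloor\}$ and iteration time $\min\{\bar\rho,\vartheta_\ell/w_\ell\}$. Let $U_\ell$ be their product. Then $\vartheta_\ell/2\le U_\ell\le\vartheta_\ell$, and $U_\ell=\vartheta_\ell$ if $\vartheta_\ell\ge g^{\max}$. By~\eqref{eqn:grid},
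\begin{equation}
U_{\ell'}\ge\tfrac12\kappa^{\gamma_K}\sqrt{U_\ell}\qquad(\ell'>\ell).
\label{eqn:gap}
\end{equation}

The adversary has parameters $x,\xi>0$ and plays rounds $\ell=K,K-1,\ldots,0$. In each round it \emph{freezes} some running jobs, which means that it does not let them finish during the later rounds. Round $\ell$ starts at a time $T_\ell$, with $T_K=0$. At that time the adversary releases $N$ main jobs of type $\ell$ and $\lceil\xi N\sqrt{U_\ell}\rceil$ fillers. Put $H=xNU_\ell/G$. The number $N$ is chosen anew in each round, and it is large enough that $H>T_\ell$.

The \emph{test instance} of the round is the following completion of the input. No more jobs are released. A job frozen in an earlier round, with iteration time $\alpha$, has $1+\lfloor H/\alpha\rfloor$ iterations, so it is still running at time $H$. Every other job has one iteration. This instance agrees with all that the algorithm has seen by time $T_\ell$.

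A frozen job of type $\ell'$ has error at most $Hw_{\ell'}/U_{\ell'}$. The frozen jobs run together, so their widths sum to at most $G$. By~\eqref{eqn:gap}, $\epsilon\le2xN\sqrt{U_\ell}\,\kappa^{-\gamma_K}$. The fillers ensure $I\ge\xi N\sqrt{U_\ell}$, and hence
\begin{equation}
\bar\epsilon\le2x\kappa^{-\gamma_K}/\xi .
\label{eqn:testerr}
\end{equation}

An offline schedule runs the new fillers, then the new main jobs $\lfloor G/w_\ell\rfloor$ at a time, and then all older jobs one by one. The older jobs contribute $O(N)$, since their number is fixed and each has length $O(N)$. With $G'=w_\ell\lfloor G/w_\ell\rfloor$,
\begin{align}
\OPT&\le\frac{\xi^2N^2U_\ell}{2G}+\frac{\xi N^2\sqrt{U_\ell}}G+\frac{N^2U_\ell}{2G'}+O(N)\nonumber\\
&\le(1+\xi)^2\frac{N^2U_\ell}{2G'}+O(N).
\label{eqn:testopt}
\end{align}

The adversary simulates the algorithm on the test instance. We show below that, at some time $t<H$, enough main jobs of the round are running. The adversary freezes them, and chooses $T_{\ell-1}\in(t,H)$ before any of them would finish. By determinism, the algorithm behaves before $T_{\ell-1}$ in the same way on all later test instances.

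\noindent\textbf{Part (b).}
Set $x=K+1$ and $\xi=(1-\delta-c/x)/3$. Suppose that $\lambda\le\xi^2\kappa^{\gamma_K}/2$. By~\eqref{eqn:testerr}, the ratio on every test instance is at most
\[
c+x\xi=x(1-\delta-2\xi).
\]
Suppose that the main jobs of round $\ell$ never occupy more than $G/x$ GPUs before time $H$. The $j$-th of them to finish then does so no earlier than $\min\{H,jxU_\ell/G\}=jxU_\ell/G$. The cost is at least $xN^2U_\ell/(2G)$. By~\eqref{eqn:testopt} and $G'\ge(1-\delta)G$, the ratio is at least a quantity that tends, as $N\to\infty$, to
\[
\frac{x(1-\delta)}{(1+\xi)^2}>x(1-\delta-2\xi).
\]
This is impossible for large $N$. So each round freezes more than $G/(K+1)$ GPUs. After $K+1$ rounds, more than $G$ GPUs are busy at once, a contradiction. Hence $\lambda>\xi^2\kappa^{\gamma_K}/2$, which proves (b).

\noindent\textbf{Part (c).}
Now $\vartheta_1=\kappa^{\gamma_K}\ge g^{\max}$. Every type $\ell\ge1$ thus has width $g^{\max}$ and $U_\ell=\vartheta_\ell$. The factor $\frac12$ in~\eqref{eqn:gap} and the factor $2$ in~\eqref{eqn:testerr} can be dropped, and $G'=G$ in every round.

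Suppose that $\lambda<\kappa^{\gamma_K}/2$. Set $\xi=1$, and choose $x$ so large that $x/2>c+\lambda x\kappa^{-\gamma_K}$. If no main job of a round starts before $H$, the cost is at least $NH$. By~\eqref{eqn:testopt}, the ratio is then at least $x/2-o(1)$, which is impossible for large $N$. So each round starts a main job before $H$, and the adversary freezes it. Rounds $K,\ldots,1$ freeze all $G$ GPUs. No job can then start before $H$ in round $0$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:wide}}
\label{app:wide}
\begin{proof}
Raise every prediction below $1$ to $1$, which increases no error. Apply \chaincut{} to each job. If $m_i>M$, then $g_i>G/2$ by Lemma~\ref{lem:map}. In that case use any placement in the cluster and set $m_i=M$, so that $m_ig<2g_i$ still holds. Let $a_i$ be the iteration time of the chosen placement. Then $\sigma=\max_ia_i/\alpha_i^{\min}$ has the stated bounds.

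Run one virtual machine for all jobs, and put $A_i=\max\{F_i,\tilde n_ia_i\}$. For each integer $b$, batch $b$ consists of the jobs with $2^{b-1}<A_i\le2^b$. It is known at time $2^b$, and it begins once that time is reached and all earlier batches have finished. Within a batch, queue the large jobs by nonincreasing $m_i$, followed by the small jobs. Start each job when it is at the head and fits. A large job holds $m_i$ servers exclusively, and a small job uses one server that is not so held.

While a job of the current batch waits, at least $G/4$ GPUs are busy. Indeed, if the head $i$ is large, some job is running, and every running job holds at least $m_i$ servers. So at least $\max\{m_i,M-m_i+1\}>M/2$ servers are held, and more than half of their GPUs are busy. If the head is small, every server that is not held is also more than half busy.

Let $V_b$ and $e_b$ be the sums of $v_i$ and $\epsilon_i$ over batch $b$. All its jobs start within $4V_b$ time of its beginning, and each runs for at most $2^b+\alpha^{\max}e_b$. Jobs in batches up to $b$ have $F_i\le2^b$, so $\sum_{b'\le b}V_{b'}\le2^b+\alpha^{\max}\epsilon$. A job $i$ in batch $b$ therefore satisfies
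\begin{align*}
C_i&\le2^b+\sum_{b'\le b}\big(4V_{b'}+2^{b'}+\alpha^{\max}e_{b'}\big)\\
&\le7\cdot2^b+5\alpha^{\max}\epsilon\le14A_i+5\alpha^{\max}\epsilon .
\end{align*}
By Lemma~\ref{lem:virtual}(a),(c) and $P\le Q$, we have $\sum_iA_i\le2\sigma\OPT+2I\alpha^{\max}\epsilon$. Hence
\[
\Gamma\le28\sigma\OPT+33I^2\alpha^{\max}\bar\epsilon .
\]
Finally, any $j$ jobs need at least $j\alpha^{\min}$ GPU time, so $\OPT\ge\alpha^{\min}I^2/(2G)$. The ratio is at most $28\sigma+66G\bar\rho\,\bar\epsilon$, and $G\bar\rho=\kappa/\delta$.
\end{proof}

\end{document}
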